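# Draw the Data Last: A One-Swap Proof of the Progressive Unmasking Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

Progressive unmasking (PUMA) trains a masked diffusion model by running the inference policy on a data sequence and revealing the true tokens. Its main guarantee, due to Kim, Geuter, Alvarez-Melis, Kakade and Chen (2026), says that the resulting contexts are distributed as in idealized inference and that the loss keeps its minimizer. Their proof depends on showing that an adaptively chosen history says nothing extra about the hidden tokens. We give a proof that never examines a history. The instruction that draws the data sequence can be swapped with the next teacher-forced step, and the swap turns that step into an inference step. Moving the draw to the end gives both halves of the guarantee, for arbitrary randomized policies.

## 1 Introduction

Masked diffusion models (MDMs) are usually trained on independently masked sequences, yet they decode in an order that depends on the tokens generated so far. Kim et al. (2026) close this gap with PUMA, which takes its training contexts from a *teacher-forced chain*. Their main theorem is the boxed guarantee of their Section 3.1, formalized in their Propositions 1 and 2. It asserts **marginal agreement** and **minimizer preservation**.

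The only obstacle in the proof is adaptivity. The positions revealed so far were chosen by looking at the data, so conditioning on the current context might differ from conditioning on its visible tokens. The original proof rules this out by reasoning about all trajectories that lead to a context. It then applies Bayes' rule, computes two transition kernels and compares them.

In this note, we **postpone the draw of the data**. Immediately after the draw, the policy has not yet seen anything that was drawn, so there is no adaptivity to deal with. Our proof only ever looks at that one moment. It needs a single fact: a random vector can be sampled by drawing some coordinates first and the others conditionally on them.

## 2 Preliminaries

**Notation.** Let $p$ be the data distribution on $\mathcal V^L$, with $\mathcal V$ finite. A *context* is an element $z\in(\mathcal V\cup\{\mathbf m\})^L$, and $\mathrm{msk}(z)$ is its set of masked positions. Write $x\succeq z$ if $x$ agrees with $z$ at every unmasked position, and let $P(z)=\sum_{x\succeq z}p(x)$. Call $z$ *feasible* if $P(z)>0$, and in that case set

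$$p(x\mid z)=p(x)\,\mathbf 1\{x\succeq z\}/P(z).$$

The marginal of $p(\cdot\mid z)$ on a set $S$ of positions is $p^S(\cdot\mid z)$. For a single masked position $i$, this is the *unmasking posterior* $p^i(\cdot\mid z)$. Writing the tokens $v$ into the positions $S$ of $z$ gives $z^{S\leftarrow v}$.

**MDM training.** A training example consists of a sequence $x_0\sim p$, an independent time $t\in(0,1]$, and a context $z$ obtained by masking $x_0$. A predictor $f$ assigns a distribution $f^i(\cdot\mid z)$ to each masked position. Its loss is

$$\mathcal L(f)=\mathbb E\Big[\frac1t\sum_{i\in\mathrm{msk}(z)}-\log f^i(x_0^i\mid z)\Big].$$

**MDM inference.** Fix times $1=t_0>\dots>t_l=0$. A *policy* is a fixed family of distributions $g(\cdot\mid z,t)$ on subsets of $\mathrm{msk}(z)$, sampled with fresh randomness at each step. *Idealized inference* starts fully masked. At step $j$, it selects $S\sim g(\cdot\mid z,t_j)$ and fills $S$ with a sample from $p^S(\cdot\mid z)$. Let $q_j$ be the law of its context after $j$ steps. The formal setting of Kim et al. (2026) is the case $|S|=1$ and $t_j=1-j/l$.

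**Teacher-forced chain.** This chain draws $x_0\sim p$ and also starts fully masked. It selects $S$ by the same policy, but fills it with $x_0^S$. Let $\tilde z_j$ be its context after $j$ steps. Both chains visit only feasible contexts.

### 2.1 Prior work on adaptive unmasking

Kim et al. (2026) start from the factorization

$$\mathbb P(\tilde z_j=z\mid x_0=x)=\alpha_j(z)\,\mathbf 1\{x\succeq z\}\tag{1}$$

and use it to match transition kernels. Bu et al. (2026, Proposition D.1) take the same route. Sheriff (2026, Proposition 3) also shows that teacher forcing preserves the posterior. In statistics, (1) is the missing-at-random condition of Rubin (1976).

A second route computes path probabilities. Following Ben-Hamu et al. (2025), Wen et al. (2026, Proposition 5) use two facts about deterministic policies: the conditional probabilities along a path telescope, and reaching a reachable context $z$ is the event $\{x_0\succeq z\}$. Kawata et al. (2026, Lemma F.2) treat randomized rules by fixing the seed. These papers study sampling error, but their arguments also give a short proof of marginal agreement.

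Our technique is the classical *principle of deferred decisions* (Motwani and Raghavan, 1995). It is known as eager versus lazy sampling in cryptography (Bellare and Rogaway, 2006), and its matrix form is an intertwining of Markov kernels (Rogers and Pitman, 1981). For MDMs, it has been used to show that the *final output* of exact inference does not depend on the policy (Kim et al., 2025; *Reveal Policies*, 2026).

The closest antecedent is Lemma E.1 of Kim et al. (2025): unmasking one position and then completing the sequence, both from the posterior, yields a posterior sample. We keep the context as part of the output and recognize the other side of the identity as a teacher-forced step. This turns the informal intuition that precedes Proposition 1 of Kim et al. (2026) into a proof that does not pass through (1).

## 3 Drawing the data last

Section 3.1 presents the argument for the main guarantee, and Section 3.2 treats the separate sample-complexity result. Formal statements and complete proofs are in Appendix A.

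### 3.1 Theoretical foundation

**The swap.** Both chains are short programs in the variables $z$ and $x$, built from three instructions.

| Instruction | Action |
|---|---|
| $\mathsf{Draw}$ | Draw $x\sim p(\cdot\mid z)$. |
| $\mathsf{Copy}_j$ | Select $S\sim g(\cdot\mid z,t_j)$ and replace $z$ by $z^{S\leftarrow x^S}$. |
| $\mathsf{Sample}_j$ | Select $S\sim g(\cdot\mid z,t_j)$, draw $v\sim p^S(\cdot\mid z)$, and replace $z$ by $z^{S\leftarrow v}$. |

Programs run from left to right. We write $\equiv$ when two programs return the same law of $(z,x)$ from every feasible starting context. The proof rests on the identity

$$\mathsf{Draw};\ \mathsf{Copy}_j\ \equiv\ \mathsf{Sample}_j;\ \mathsf{Draw}.\tag{2}$$

> **The argument in brief.** Teacher forcing is a $\mathsf{Draw}$ followed by $\mathsf{Copy}$ steps. By (2), it is equivalent to idealized inference followed by a $\mathsf{Draw}$. Hence **(i)** its context has the inference law, and **(ii)** given the context, its labels have the posterior law.

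#### 3.1.1 Marginal agreement

**Intuition.** Once $\mathsf{Draw}$ is the last instruction, it cannot affect the context.

**Proposition 1 (Informal).** *For every policy and at every step, teacher forcing and idealized inference have the same distribution of contexts.*

**Remark.** When $|S|>1$, inference must sample the tokens in $S$ jointly. If $p$ is uniform on $\{00,11\}$, independent sampling of both positions can produce $01$, while teacher forcing cannot.

#### 3.1.2 Minimizer preservation

**Intuition.** Once $\mathsf{Draw}$ is the last instruction, the labels are a fresh sample from the posterior. The policy only determines how much weight each context receives in the loss.

**Proposition 2 (Informal).** *Under teacher forcing, or under any forward process of the form (1), the unmasking posterior is the unique minimizer of the loss on the contexts that occur.*

### 3.2 Sample complexity

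Kim et al. (2026) also study a family with $d$ latent tokens and one observation token, where the observation is informative only when all latents are visible. This result is independent of the main guarantee. We include it for completeness and claim no new idea for it.

**Proposition 3 (Informal).** *A learner supervised on the observation token needs exponentially many samples in $d$ under random masking. Linearly many suffice along trajectories that reveal the observation last.*

## 4 Discussion

**Comparison to kernel matching.** The original proof of marginal agreement establishes (1), inverts it by Bayes' rule, computes both kernels, and inducts. We replace the first three steps with the swap (2), which concerns a single step from a fixed context. The factorization (1), which carried the difficulty, is no longer an input. It follows from (3) below, with $\alpha_j=q_j/P$ on feasible contexts.

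**Comparison to telescoping.** The path argument analyzes the two chains separately. It needs a telescoping product for inference and a description of the event of reaching $z$ for teacher forcing. For a randomized policy, it must also fix a seed or sum over reveal orders. The swap uses only the two-factor chain rule that underlies the telescoping product. The other ingredients disappear, and the posterior needed for Proposition 2 comes from the same identity as the marginals.

## 5 Conclusion

**Limitation.** The theorem is elementary and the earlier proofs are not long, so the gain is the removal of their one delicate step. Like the original theorem, ours concerns a fixed policy. It does not cover a policy whose parameters are updated on the labels of $x_0$ while that same sequence is being revealed.

**Broader perspective.** The proof uses one property of the policy: $\mathsf{Copy}_j$ does not read $x$ when it selects $S$. This can be checked directly in the code of a fixed masking rule, and it holds for top-$K$ selection and confidence thresholding.

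## A Theory

### A.1 Proof of Proposition 1

**Proposition 1 (Formal).** *For every policy, every $0\le j\le l$, every feasible $z$ and every $x\in\mathcal V^L$,*

$$\mathbb P(\tilde z_j=z,\ x_0=x)=q_j(z)\,p(x\mid z).\tag{3}$$

*In particular, $\tilde z_j$ has law $q_j$.*

*Proof.* Run both sides of (2) from a feasible context $z$. The policy does not read $x$, so both may select $S$ first. Given $S$, the left side draws $x\sim p(\cdot\mid z)$ all at once. The right side draws it in two stages, first $x^S$ and then the rest, because $p(\cdot\mid z^{S\leftarrow v})$ is $p(\cdot\mid z)$ conditioned on $x^S=v$. Both return $(z^{S\leftarrow x^S},x)$. This proves (2).

Programs are products of stochastic matrices, so we may apply (2) $j$ times:

$$\mathsf{Draw};\ \mathsf{Copy}_0;\ \dots;\ \mathsf{Copy}_{j-1}\ \equiv\ \mathsf{Sample}_0;\ \dots;\ \mathsf{Sample}_{j-1};\ \mathsf{Draw}.$$

From the fully masked context, the output laws of these two programs are the two sides of (3). ∎

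**Remark (continuous time).** The continuous-time version sketched by Kim et al. (2026) follows as well. Suppose that, as $t$ decreases from $1$, both chains select each masked position $i$ at a measurable rate $\lambda_i(z,t)$, bounded on $[\tau,1]$ for every $\tau>0$.

Fix $\tau>0$, and let $\Lambda>0$ bound $\sum_i\lambda_i$ on $[\tau,1]$. Construct both chains from an independent Poisson clock of rate $\Lambda$. At a ring at time $t$, select $\{i\}$ with probability $\lambda_i(z,t)/\Lambda$, and select $\varnothing$ with the remaining probability. Given the finitely many ring times, the proof above applies verbatim. Averaging over the clock gives (3) at time $\tau$. Each path jumps at most $L$ times, so letting $\tau\downarrow0$ gives it at time $0$.

### A.2 Proof of Proposition 2

**Proposition 2 (Formal).** *Let the training example $(x_0,t,z)$ be generated in either of two ways.*

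*(a) $(t,z)=(t_j,\tilde z_j)$, where the step $j<l$ is chosen independently of $x_0$ and the teacher-forced chain.*

*(b) The time $t$ has any law on $(0,1]$, and $\mathbb P(z\mid x_0,t)=\alpha_t(z)\,\mathbf 1\{x_0\succeq z\}$ for some nonnegative $\alpha_t$.*

*Then $x_0$ has law $p(\cdot\mid z)$ given $(t,z)$, and the predictor $f_\star^i(\cdot\mid z)=p^i(\cdot\mid z)$ minimizes $\mathcal L$. If the minimum is finite, as it always is in (a), then every minimizer equals $f_\star$ at all masked positions of all contexts of positive probability.*

*Proof.* Given $t$, the pair $(z,x_0)$ has a law of the form $r_t(z)\,p(x_0\mid z)$ on feasible contexts. In (a), this is (3). In (b), it is the definition of $p(\cdot\mid z)$, with $r_t=\alpha_tP$. This proves the first claim and gives

$$\mathcal L(f)=\sum_{z\text{ feasible}}\mathbb E_t\Big[\frac{r_t(z)}{t}\Big]\sum_{i\in\mathrm{msk}(z)}\ \sum_{v\in\mathcal V}-p^i(v\mid z)\log f^i(v\mid z),$$

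where $0\cdot\infty=0$. The weight of $z$ is positive exactly when $z$ has positive probability. Each innermost sum is minimized at $f^i(\cdot\mid z)=p^i(\cdot\mid z)$ and nowhere else. Indeed, for probability vectors $a$ and $b$, the bound $\log u\le u-1$ gives

$$\sum_{v:\,a_v>0}a_v\log\frac{b_v}{a_v}\ \le\sum_{v:\,a_v>0}(b_v-a_v)\ \le\ 0,$$

with equality throughout only if $b=a$. ∎

**Remark.** Kim et al. (2026) write (b) with a proportionality sign. As in their proof, the constant does not depend on $x_0$, and we absorb it into $\alpha_t$. The two qualifications on uniqueness are implicit in their statement and cannot be removed. The loss ignores contexts of probability zero, and if its minimum is infinite then all predictors tie.

### A.3 Proof of Proposition 3

**Setting.** Let $d\ge1$ and $2\le M=|\Theta|<\infty$. Up to a fixed permutation of positions, a sequence $(U_1,\dots,U_d,Y)$ has law $P_\theta(u,y)=p_U(u)\,O_\theta(y\mid u)$ for an unknown $\theta\in\Theta$. The assumptions of Kim et al. (2026) give two properties.

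- *Posterior collapse:* for each $A\subsetneq[d]$, the law of $(U_A,Y)$ does not depend on $\theta$.
- *Identifiability:* there is $\kappa>0$ such that $\inf_{0<s<1}\sum_xP_\theta(x)^{1-s}P_{\theta'}(x)^s\le e^{-\kappa}$ whenever $\theta\ne\theta'$.

A *sample* shows the learner the mask, the visible latents and, if $Y$ is masked, the label $Y$. Under random masking, each sample uses a fresh sequence and masks its positions independently with probability $q\in(0,1)$. An *oracle trajectory* uses a fresh sequence, reveals $Y$ last, and counts as $d+1$ samples.

Some restriction on what a sample shows is necessary, since masking cannot hinder a learner who sees the whole clean sequence. The original proof makes it implicitly. That proof also uses $(1-a)^n\ge e^{-an}$, whose direction is reversed. Bu et al. (2026) state the restriction explicitly and give the corrected bound, and we follow them.

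**Proposition 3 (Formal).** *Let $\delta\in(0,1)$ and $a=q(1-q)^d$. Under random masking, an estimator whose error probability is at most $\delta$, even just on average over a uniform $\theta$, needs*

$$n\ \ge\ \frac{3}{4a}\log\frac{1-1/M}{\delta}$$

*samples. On oracle trajectories, the MAP estimator with uniform prior has error probability at most $\delta$ for every $\theta$ after $(d+1)\lceil\kappa^{-1}\log((M-1)/\delta)\rceil$ samples.*

*Proof.* With probability $(1-a)^n$, none of the $n$ random masks hides exactly $Y$. Given this event, posterior collapse makes the law of the samples independent of $\theta$, so the $M$ conditional success probabilities sum to at most $1$. Hence $\delta\ge(1-1/M)(1-a)^n$. Since $a\le1/4$, we have $-\log(1-a)\le a/(1-a)\le4a/3$, and the lower bound follows.

The last samples of $T$ oracle trajectories form a tuple $w\sim P_\theta^{\otimes T}$ of complete sequences. The other samples are functions of $w$. The estimator returns $\theta'$ only at tuples with $P_\theta^{\otimes T}(w)\le P_{\theta'}^{\otimes T}(w)$. Thus, for every $s\in(0,1)$,

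$$\mathbb P_\theta(\hat\theta=\theta')\le\sum_wP_\theta^{\otimes T}(w)^{1-s}P_{\theta'}^{\otimes T}(w)^s=\Big(\sum_xP_\theta(x)^{1-s}P_{\theta'}(x)^s\Big)^T.$$

Taking the infimum over $s$ and summing over $\theta'\ne\theta$ bounds the error by $(M-1)e^{-\kappa T}$. This is at most $\delta$ for $T=\lceil\kappa^{-1}\log((M-1)/\delta)\rceil$. ∎
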